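\documentclass[10pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\haus}{\operatorname{haus}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Argmin}{\operatorname{Argmin}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ball}{{\rm B}}
\newcommand{\oball}{{\rm B}^\circ}
\newcommand{\iu}{{\rm i}}

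\title{\bf On calm selections of Lipschitz lower semicontinuous
multifunctions with application to variational systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper investigates whether Michael's selection theorem survives when
lower semicontinuity is replaced by Lipschitz lower semicontinuity and
continuity by calmness, both required at every point, with no uniformity
in the constants. The answer is affirmative for multifunctions with nonempty
finite-dimensional convex values on an arbitrary metric space, and for
multifunctions of one real parameter with nonempty closed convex values in a
reflexive Banach space. It is negative for two real parameters in every
infinite-dimensional Banach space: a Lipschitz continuous multifunction with
compact convex values is constructed, each of whose selections is calm only
on a meagre set of measure zero. For an arbitrary convex-valued multifunction
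into $\R^n$, the existence of a calm selection is characterized by a test
consisting of $n$ refinements, and this number is optimal. Consequences are
drawn for generalized equations and optimization problems with convex
solution sets.
\end{abstract}

\section*{0\quad Introduction}

When a problem depending on a parameter has many solutions, its stability can
be understood in two ways. One may ask how the solution set moves, or whether
a solution can be chosen as a well-behaved function of the parameter. The
first question is the object of implicit multifunction theorems. The second
has to be answered whenever a decision rule is needed, or a solution is to be
differentiated. At the topological level they are linked by Michael's theorem
\cite{Mich56}: a multifunction from a metric space to the nonempty closed
convex subsets of a Banach space is lower semicontinuous iff a continuous
selection passes through each point of its graph.

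The present paper seeks the quantitative form of this link. Consider the
parameterized generalized equation
$$
   f(p,x)\in F(p,x) \leqno (\mathcal{GE}_p)
$$
and its solution mapping, or {\it variational system},
$G(p)=\{x:\ f(p,x)\in F(p,x)\}$. In \cite{Uder14} A.~Uderzo studied two
one-point properties of such mappings, Lipschitz lower semicontinuity and
calmness, which remain available when Aubin continuity fails (see also
\cite{CiFaKr19,KlaKum02}). For single-valued mappings the first property is
just calmness in the usual sense for functions. In general, Lipschitz lower
semicontinuity of $G$ at $(\bar p,\bar x)$ provides a local selection through
$\bar x$ that is calm at $\bar p$. However, this selection changes with
$\bar p$ and may be discontinuous at all other points. The following question
thus arises.
\begin{quote}
If a multifunction with nonempty convex values is Lipschitz lower
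semicontinuous at every point of its graph, does it have one selection that
is calm at every point?
\end{quote}
Between finite-dimensional spaces, such a selection is differentiable almost
everywhere and locally Lipschitz on a dense open set.

The closest earlier result is due to M.~Messerschmidt \cite{Mess19}. Under a
pointwise Lipschitz condition with a common constant, he obtained for closed
convex-valued mappings into a Banach space a continuous selection that is
calm on a dense set. By means of the nonseparable example in \cite{AhaLin78}
he showed that calmness everywhere cannot be expected in full generality.
Lipschitz selections are better understood. In finite dimensions, the Steiner
point yields one for every Lipschitz continuous mapping with compact convex
values \cite[Section 9.4]{AubFra90}, and their existence is governed by a
finiteness principle \cite{FefShv18}. These results rest on uniform
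estimates, which are missing here. In infinite dimensions there is no
Lipschitz selector on the space of all closed bounded convex sets (see
\cite{PrzYos89}), but that parameter space is itself infinite-dimensional.

The answers obtained here are displayed below.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
parameter space & nonempty convex values & calm selection \\
\hline\hline
any metric space & finite-dimensional &
   exists (Theorem \ref{thm:fd}) \\
\hline
open interval & closed, in a reflexive space &
   exists (Theorem \ref{thm:one}) \\
\hline
$\R^m$, $m\ge 2$ & compact, in any infinite- &
   may fail to exist \\
 & dimensional Banach space & (Theorem \ref{thm:two}) \\
\hline
\end{tabular}
\end{center}
The counterexample is even Lipschitz continuous in the Hausdorff metric, yet
it has no Lipschitz selection on any set of positive measure. Hence the dense
set in \cite{Mess19} can be replaced neither by a nonmeagre set nor by a set
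of positive measure, already for mappings from the plane into a Hilbert space.
For convex-valued mappings into $\R^n$, Theorem \ref{thm:test} removes the
semicontinuity assumption: a calm selection exists iff no value becomes empty
after deleting, $n$ times in succession, the points where Lipschitz lower
semicontinuity fails. This is a counterpart of A.L.~Brown's theorem on
continuous selections \cite{Brow89}. For closed convex values and finitely
many real parameters, the only case left incomplete is that of one parameter
and a nonreflexive space, where failure is shown just for $\ell_1$.

Section \ref{sec:pre} contains definitions and a reduction lemma. Sections
\ref{sec:fd}, \ref{sec:one} and \ref{sec:two} deal with the three rows of the
table. Section \ref{sec:appl} returns to variational systems and parametric
optimization.

Throughout, $(P,d)$ is a metric space and $(\X,\|\cdot\|)$ is a real normed
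space. Closed and open balls are denoted by $\ball(x,r)$ and $\oball(x,r)$,
the Hausdorff distance by $\haus$, and convex and affine hulls by $\conv$ and
$\aff$. The dimension of a convex set is that of its affine hull, and
$\dist(x,\varnothing)=+\infty$. Values of multifunctions are not assumed to
be closed unless this is stated. ``Lower semicontinuous'' is shortened to
l.s.c.

\section{Variational analysis preliminaries} \label{sec:pre}

\subsection{Lipschitz lower semicontinuity and calm functions}

\begin{definition}
A mapping $\Phi:P\longrightarrow 2^\X$ is {\it Lipschitz l.s.c.\ at}
$(p,x)\in\gph\Phi$ if, for some $l>0$,
$$
   \Phi(q)\cap\ball(x,l\,d(q,p))\ne\varnothing
   \quad\hbox{for all $q$ near $p$}.
$$
It is called {\it Lipschitz l.s.c.} if this happens at every point of its
graph. A function $s:P\longrightarrow\X$ is {\it calm at} $p$ if, for some
$l>0$, one has $\|s(q)-s(p)\|\le l\,d(q,p)$ for all $q$ near $p$. It is called
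{\it calm} if it is calm at every point. In both cases the constant and the
neighbourhood may depend on the point.
\end{definition}

Up to a change of $l$, the first condition reads
$\dist(x,\Phi(q))\le l\,d(q,p)$. A Lipschitz l.s.c.\ mapping is l.s.c., so
$(q,x)\mapsto\dist(x,\Phi(q))$ is upper semicontinuous. Recall also that
$\Phi$ is {\it upper Lipschitz} at $p$ if, for some $l>0$, one has
$\dist(x,\Phi(p))\le l\,d(q,p)$ for all $q$ near $p$ and all $x\in\Phi(q)$.
If, in addition, $\Phi(p)$ is a singleton, every selection of $\Phi$ is calm
at $p$.

\begin{example}
(i) On $P=\R$ let $\Phi(0)=\{1\}$ and $\Phi(p)=[0,1]$ for $p\ne0$. This
mapping is Lipschitz l.s.c., whereas its least norm selection and its Steiner
selection are discontinuous.

(ii) The equation $(p_1^2+p_2^4)x=p_1p_2^3$ determines a smooth function $s$
on $\R^2\setminus\{0\}$, with $|s(p)|\le|p_2|/2$. With $s(0)=0$ it is calm,
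so $p\mapsto\{s(p)\}$ is Lipschitz l.s.c. Since $s(t^2,t)-s(0,t)=t/2$, it is
not Lipschitz near $0$. Locally Lipschitz selections are therefore out of
reach under the present assumptions.
\end{example}

\begin{remark} \label{rem:calm}
For a function $s:P\longrightarrow\X$ and an integer $k\ge1$ put
$$
   E_k(s)=\{p\in P:\ \|s(q)-s(p)\|\le k\,d(q,p)\hbox{ whenever }d(q,p)<1/k\}.
$$
The union of these sets is the set of points where $s$ is calm, and $s$ is
$k$-Lipschitz on each subset of $E_k(s)$ with diameter less than $1/k$. If $s$
is calm, the sets $E_k(s)$ are closed and cover $P$. So, if $P$ is a Baire
space, a calm function is locally Lipschitz on a dense open set. By Stepanov's
theorem \cite[3.1.9]{Fede69}, a calm function from an open subset of $\R^m$
into $\R^n$ is differentiable almost everywhere.
\end{remark}

\subsection{Gluing and reduction}

Every open cover of a metric space admits a subordinate locally finite
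partition of unity consisting of locally Lipschitz functions. As calmness is
a local property, preserved by sums and by products with calm scalar
functions, one gets the following fact.

\begin{lemma} \label{lem:glue}
If a convex-valued mapping has a calm selection on some open neighbourhood of
each point of $P$, then it has a calm selection on $P$.
\end{lemma}

The next lemma shrinks a multifunction around a partial selection, in such a
way that no later choice can destroy calmness at the points already treated.
For $\Phi\equiv\R$ its proof gives an extension of calm functions, a result of
the kind first obtained in \cite{CziGeh55}.

\begin{lemma} \label{lem:pinch}
Let $\Phi:P\longrightarrow2^\X$ be Lipschitz l.s.c.\ with nonempty convex
values, let $A\subseteq P$ be closed, and let $s:A\longrightarrow\X$ be a calm
selection of $\Phi|_A$. Then there is a Lipschitz l.s.c.\ mapping
$\Psi\subseteq\Phi$ with nonempty convex values such that:

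(a) at every $p\in A$, $\Psi$ is upper Lipschitz and $\Psi(p)=\{s(p)\}$;

(b) $\aff\Psi(q)=\aff\Phi(q)$ for every $q\notin A$;

(c) $\Psi$ has closed values if $\Phi$ does.
\end{lemma}

\begin{proof}
If $A=\varnothing$, take $\Psi=\Phi$. Otherwise write $r(q)=\dist(q,A)$ and
$[x]=\min\{1,\|x\|\}$. The latter function is subadditive. For each $p\in A$
there is $k(p)\ge1$ such that
$$
   [s(q)-s(p)]\le k(p)d(q,p)\quad\forall q\in A,\qquad
   \inf_{x\in\Phi(q)}[x-s(p)]\le k(p)d(q,p)\quad\forall q\in P.
$$
Indeed, such estimates hold near $p$, and their left-hand sides are bounded.
For $v\notin A$ consider the weighted distance
$$
   \omega(v)=\inf_{p\in A}k(p)d(v,p)\ge r(v)>0.
$$
Choose $p_v\in A$ with $k(p_v)d(v,p_v)<2\omega(v)$, and then $x_v\in\Phi(v)$
with $[x_v-s(p_v)]<2\omega(v)$. For every $p\in A$ one has
$$
   [s(p_v)-s(p)]\le\min\{k(p),k(p_v)\}\,d(p,p_v)
   \le k(p)d(v,p)+k(p_v)d(v,p_v),
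$$
and consequently
\begin{equation} \label{in:five}
   [x_v-s(p)]\le5k(p)d(v,p),\quad\forall p\in A.
\end{equation}
The sets
$$
   V_v=\{q\in P:\ d(q,v)<r(v)/2,\ \dist(x_v,\Phi(q))<r(q)\},
   \quad v\notin A,
$$
form an open cover of $P\setminus A$. Let $(\beta_v)$ be a subordinate locally
finite, locally Lipschitz partition of unity on $P\setminus A$. Define
$c=\sum_v\beta_vx_v$ on $P\setminus A$ and $c=s$ on $A$. On $P\setminus A$
the function $c$ is locally Lipschitz and, by convexity,
$\dist(c(q),\Phi(q))<r(q)$. If $q\in V_v$ and $p\in A$, then
$d(v,p)\le2d(q,p)$. Therefore (\ref{in:five}) and the choice of $k(p)$ give,
for all $p\in A$ and $q\in P$,
\begin{equation} \label{in:ten}
   \|c(q)-s(p)\|\le10k(p)d(q,p),\quad\hbox{provided that }10k(p)d(q,p)<1.
\end{equation}
Set
$$
   \Psi(q)=\Phi(q)\cap\ball(c(q),r(q)).
$$
The values of $\Psi$ are nonempty and convex, and (c) is clear. Property (a)
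follows from (\ref{in:ten}), and it implies Lipschitz lower semicontinuity at
$(p,s(p))$ for $p\in A$. Property (b) holds because $\Phi(q)$ meets
$\oball(c(q),r(q))$ when $q\notin A$.

Finally, let $v\notin A$ and $x\in\Psi(v)$. Take $y\in\Phi(v)$ with
$\gamma:=r(v)-\|y-c(v)\|>0$. There is $l\ge1$ such that, whenever
$\delta=d(q,v)$ is small, $\|c(q)-c(v)\|\le l\delta$ and $\Phi(q)$ contains
points $x'\in\ball(x,l\delta)$ and $y'\in\ball(y,l\delta)$. Then
$$
   \|x'-c(q)\|\le r(q)+3l\delta,\qquad
   \|y'-c(q)\|\le r(q)+3l\delta-\gamma.
$$
For small $\delta$ one has $t:=3l\delta/\gamma\le1$. The point $(1-t)x'+ty'$
then belongs to $\Psi(q)$ and lies within $l\delta+t\|y-x\|$ of $x$. Thus
$\Psi$ is Lipschitz l.s.c.\ at $(v,x)$.
\end{proof}

\section{Calm selections in finite dimensions} \label{sec:fd}

\subsection{The selection theorem}

\begin{lemma} \label{lem:const}
A Lipschitz l.s.c.\ mapping $\Phi:P\longrightarrow2^\X$, whose values are
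nonempty convex sets of one and the same finite dimension $r$, has a calm
selection.
\end{lemma}

\begin{proof}
The case $r=0$ is immediate, so let $r\ge1$. Fix $\bar p\in P$, affinely
independent points $x_0,\dots,x_r\in\Phi(\bar p)$, and a bounded linear
operator $T:\X\longrightarrow\R^r$ that is injective on $\aff\Phi(\bar p)$.
Let $b$ be the barycentre of $Tx_0,\dots,Tx_r$. If $\epsilon>0$ is small and
$z_i\in\oball(x_i,\epsilon)$ for all $i$, the points $Tz_i$ are affinely
independent. Moreover, the barycentric coordinates $\lambda_i(z)$ of $b$ with
respect to them are positive, locally Lipschitz functions of
$z=(z_0,\dots,z_r)$.

The set $U$ of all $q$ such that $\Phi(q)$ meets every $\oball(x_i,\epsilon)$
is an open neighbourhood of $\bar p$. For $q\in U$ choose
$z_i\in\Phi(q)\cap\oball(x_i,\epsilon)$ and put
$\sigma(q)=\sum_i\lambda_i(z)z_i\in\Phi(q)$. Since $\dim\Phi(q)=r$, this is
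the only point of $\aff\Phi(q)$ that $T$ maps to $b$. So it does not depend on
the choice of $z$. For $q'$ near $q$ one may therefore compute $\sigma(q')$
from points of $\Phi(q')$ lying within $O(d(q',q))$ of the $z_i$. It follows
that $\sigma$ is calm on $U$, and Lemma \ref{lem:glue} applies.
\end{proof}

\begin{theorem} \label{thm:fd}
Let $P$ be a metric space, let $\X$ be a normed space, and let
$\Phi:P\longrightarrow2^\X$ have nonempty, convex, finite-dimensional values.
The following assertions are equivalent:

(a) $\Phi$ is Lipschitz l.s.c.;

(b) every calm selection of $\Phi$ on a closed subset of $P$ extends to a calm
selection on $P$;

(c) for every $(\bar p,\bar x)\in\gph\Phi$ there is a calm selection $s$ of
$\Phi$ with $s(\bar p)=\bar x$.
\end{theorem}

\begin{proof}
The implications (b)$\Rightarrow$(c)$\Rightarrow$(a) are immediate. For
(a)$\Rightarrow$(b), any calm selection of the mapping $\Psi$ of Lemma
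\ref{lem:pinch} is an extension as required. So it suffices to show that (a)
yields some calm selection.

The sets $A_r=\{p\in P:\ \dim\Phi(p)\le r\}$ are closed, by lower
semicontinuity, and they cover $P$. Starting from $A_{-1}=\varnothing$ and
$\Phi_{-1}=\Phi$, let us construct Lipschitz l.s.c.\ mappings
$\Phi_r\subseteq\Phi_{r-1}$ with nonempty convex values such that $\Phi_r$ is
single-valued and upper Lipschitz at each point of $A_r$, while
$\dim\Phi_r=\dim\Phi$ outside $A_r$.

Suppose that $\Phi_{r-1}$ is given. By Lemma \ref{lem:const} it has a calm
selection on the metric space $A_r\setminus A_{r-1}$, which is open in $A_r$.
Complete this selection on $A_{r-1}$ in the only possible way. The resulting
function is calm also at the points of $A_{r-1}$, since $\Phi_{r-1}$ is
single-valued and upper Lipschitz there. Lemma \ref{lem:pinch}, applied to
$\Phi_{r-1}$, to $A_r$ and to this function, provides $\Phi_r$.

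For each $p$ the decreasing sets $\Phi_r(p)$ are eventually equal to a
singleton $\{s(p)\}$. The function $s$ is a selection of every $\Phi_r$.
Hence it is calm at every point of every $A_r$.
\end{proof}

No completeness, closedness of the values or common bound on their dimensions
is needed. Replacing $d$ by $d^\theta$, with $0<\theta<1$, gives the
corresponding theorem for pointwise H\"older estimates.

\subsection{An exact criterion}

A mapping may have a calm selection without being l.s.c. To detect this, the
following construction adapts the derived mappings of \cite{Brow89}.

\begin{definition}
The {\it Lipschitz refinement} of $\Phi:P\longrightarrow2^\X$ is given by
$$
   \Phi'(p)=\{x\in\Phi(p):\ \Phi\hbox{ is Lipschitz l.s.c.\ at }(p,x)\}.
$$
Its iterates are $\Phi^{(0)}=\Phi$ and $\Phi^{(j+1)}=(\Phi^{(j)})'$.
\end{definition}

Refinement preserves inclusions and commutes with restriction to open sets.
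It preserves convexity of the values, because the distance from a convex set
is a convex function. A calm selection of $\Phi$ is a selection of $\Phi'$,
and hence of every $\Phi^{(j)}$.

\begin{theorem} \label{thm:test}
Let $P$ be a metric space and let $\Phi:P\longrightarrow2^{\R^n}$ have convex
values. Then $\Phi$ has a calm selection iff $\Phi^{(n)}(p)\ne\varnothing$ for
every $p\in P$. In that case
$$
   \Phi^{(n)}(p)=\{s(p):\ s\hbox{ is a calm selection of }\Phi\},
   \quad\forall p\in P.
$$
\end{theorem}

\begin{proof}
By the above observations and Theorem \ref{thm:fd}, it is enough to prove
that $\Phi^{(n)}$ is Lipschitz l.s.c.\ whenever all its values are nonempty.
This is done by induction on $n$, for all metric spaces at once. The case
$n=0$ is trivial.

Let $n\ge1$ and $x\in\Phi^{(n)}(p)$. There are $l,\zeta>0$ such that
$\Phi^{(n-1)}(q)$ meets $\ball(x,l\,d(q,p))$ whenever $d(q,p)<\zeta$. Fix $q$
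with $0<d(q,p)<\zeta$ and put $\rho=2l\,d(q,p)$. It suffices to show that
\begin{equation} \label{in:threerho}
   \Phi^{(n)}(q)\cap\ball(x,3\rho)\ne\varnothing.
\end{equation}
Take $y\in\Phi^{(n)}(q)$. One may assume that $\|y-x\|>3\rho$. For all $v$ in
some open neighbourhood $V$ of $q$, the set $\Phi^{(n-1)}(v)$ contains points
$a(v)\in\ball(x,\rho)$ and $b(v)\in\ball(y,\rho/2)$. Define
$$
   e=\frac{y-x}{\|y-x\|},\qquad \lambda(z)=\langle z-x,e\rangle-2\rho,\qquad
   \Omega=\{z\in\oball(x,3\rho):\ \lambda(z)=0\}.
$$
Then $\lambda(a(v))\le-\rho$ and $\lambda(b(v))\ge\rho/2$. The segment
$[a(v),b(v)]$ stays within $\rho$ of the line $x+\R e$, so it crosses the
hyperplane $\{\lambda=0\}$ at distance at most $\sqrt5\rho$ from $x$. Thus
$\Phi^{(n-1)}(v)\cap\Omega\ne\varnothing$ for all $v\in V$.

Consider $\Psi=\Phi\cap\Omega$ on $V$, and let us check that
\begin{equation} \label{eq:section}
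   \Psi^{(j)}(v)=\Phi^{(j)}(v)\cap\Omega,\quad\forall v\in V,\quad
   j=0,\dots,n-1.
\end{equation}
The inclusion $\subseteq$ follows from monotonicity. Assume
(\ref{eq:section}) for some $j\le n-2$, and let
$z\in\Phi^{(j+1)}(v)\cap\Omega$. For $w$ near $v$ there is
$z_w\in\Phi^{(j)}(w)$ with $\|z_w-z\|=O(d(w,v))$, whence
$|\lambda(z_w)|=O(d(w,v))$. Move $z_w$ towards $a(w)$ if $\lambda(z_w)\ge0$,
and towards $b(w)$ otherwise. These two points belong to $\Phi^{(j)}(w)$ and
are bounded independently of $w$. The hyperplane is reached after a fraction
at most $2|\lambda(z_w)|/\rho$ of the segment. For $w$ close to $v$ this gives
a point of $\Phi^{(j)}(w)\cap\Omega=\Psi^{(j)}(w)$ within $O(d(w,v))$ of $z$.
So $z\in\Psi^{(j+1)}(v)$, and (\ref{eq:section}) is proved.

Now $\Psi$ takes its values in a hyperplane, and $\Psi^{(n-1)}$ has nonempty
values on $V$. By the inductive hypothesis $\Psi^{(n-1)}$ is Lipschitz l.s.c.
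Therefore
$$
   \varnothing\ne\Psi^{(n-1)}(q)=\Psi^{(n)}(q)
   \subseteq\Phi^{(n)}(q)\cap\Omega,
$$
which yields (\ref{in:threerho}).
\end{proof}

\begin{example}[$n-1$ refinements do not suffice]
Put $P_0=\{0\}$ and $\Phi_0(0)=\varnothing\subseteq\R^0$. For $n\ge1$ define
the compact set $P_n=\{0\}\cup\bigcup_{k\ge1}4^{-k}(1+P_{n-1})\subseteq[0,1]$.
With $e_n$ the last unit vector of $\R^n$, let $\Phi_n(0)=\{0\}$ and
$$
   \Phi_n(4^{-k}(1+t))=
   \conv\big(\{e_n\}\cup(4^{-k}\Phi_{n-1}(t)\times\{0\})\big),
   \quad t\in P_{n-1}.
$$
These are compact convex subsets of the unit ball. By induction on $n$,
the mapping $\Phi_n^{(n-1)}$ has nonempty values, whereas
$\Phi_n^{(n)}(0)=\varnothing$.

Indeed, each piece $4^{-k}(1+P_{n-1})$ is open in $P_n$. The central
projection from $e_n$ onto $\R^{n-1}\times\{0\}$ is locally Lipschitz on
$\{x_n<1\}$, so refinement commutes with forming the cone. On the $k$-th
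piece, $\Phi_n^{(j)}$ is thus given by the above formula with
$\Phi_{n-1}^{(j)}$ in place of $\Phi_{n-1}$. In particular it contains $e_n$.
For $j\le n-2$ it also contains a point of norm at most $4^{-k}$, and hence
$0\in\Phi_n^{(n-1)}(0)$. On the other hand, $\Phi_n^{(n-1)}(4^{-k})=\{e_n\}$
for all $k$, so that $\Phi_n^{(n)}(0)=\varnothing$.
\end{example}

\section{Multifunctions of one real parameter} \label{sec:one}

When the values are infinite-dimensional, the stratification by dimension is
no longer available. On an interval it can be replaced by a category argument
on the graph, combined with polygonal approximations of the kind used in
\cite{Herm71} for Lipschitz continuous mappings.

\begin{theorem} \label{thm:one}
Let $\Phi:I\longrightarrow2^\X$ be given. Suppose that:

(i) $I\subseteq\R$ is an open interval and $\X$ is a reflexive Banach space;

(ii) the values of $\Phi$ are nonempty, closed and convex.

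\noindent Then assertions (a), (b) and (c) of Theorem \ref{thm:fd}, with
$P=I$, are equivalent.
\end{theorem}

\begin{proof}
As before, by Lemma \ref{lem:pinch} it suffices to find one calm selection
under assumption (a). Let $S(t)$ be the set of the values at $t$ of all calm
selections defined on open neighbourhoods of $t$. This set is convex. Let
$\Theta(t)\subseteq\Phi(t)$ be its closure. By Lemma \ref{lem:glue} it is
enough to prove that $D=\gph\Phi\setminus\gph\Theta$ is empty. Assume the
contrary.

{\it Step 1: a uniform estimate on a portion of $D$.} The graph of $\Phi$ is
the zero set of the nonnegative upper semicontinuous function
$(t,x)\mapsto\dist(x,\Phi(t))$, so it is a $G_\delta$ set. The closure of $D$
in $\gph\Phi$ is therefore completely metrizable. It is covered by the
relatively closed sets
$$
   \{(t,x)\in\gph\Phi:\ \dist(x,\Phi(t'))\le k|t'-t|
   \hbox{ for all $t'\in I$ with }|t'-t|<1/k\},\quad k=1,2,\dots
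$$
By Baire's theorem there exist $k$, $(t_0,x_0)\in D$ and $0<\tau<1/(2k)$ such
that $J=[t_0-\tau,t_0+\tau]\subseteq I$ and
\begin{equation} \label{in:baire}
   \dist(x,\Phi(t'))\le k|t'-t|,\quad\forall t'\in J,\quad
   \forall(t,x)\in D\cap\big(J\times\ball(x_0,2k\tau)\big).
\end{equation}

{\it Step 2: polygons.} Given $\eta>0$, let us construct a finite set
$K_\eta\subseteq J$ containing $t_0$ and a $2k$-Lipschitz function
$\gamma_\eta:J\longrightarrow\X$ with $\gamma_\eta(t_0)=x_0$, such that
\begin{align}
   \dist(\gamma_\eta(t),\Phi(t))&\le3k\dist(t,K_\eta)
   &&\hbox{for all }t\in J, \label{in:polyphi}\\
   \dist(\gamma_\eta(t),\Theta(t))&\le12k\dist(t,K_\eta)
   &&\hbox{whenever }\dist(t,K_\eta)\ge\eta. \label{in:polytheta}
\end{align}
The construction is described to the right of $t_0$, the other side being
symmetric. The first node is $(t_0,x_0)$. Given a node $(a,x)\in D$, put
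$$
   T=\{t\in J:\ t\ge a+\eta\hbox{ and }(t,y)\in D
   \hbox{ for some }y\in\ball(x,2k(t-a))\}.
$$
By the definition of $D$,
\begin{equation} \label{inc:cone}
   \Phi(t)\cap\ball(x,2k(t-a))\subseteq\Theta(t),
   \quad\hbox{if }t\in J\setminus T\hbox{ and }t\ge a+\eta.
\end{equation}
If $T=\varnothing$, set $\gamma_\eta=x$ to the right of $a$ and stop.
Otherwise take $b\in T$ with $b<\inf T+\eta$ and a corresponding $y$. Let
$(b,y)$ be the next node, and let $\gamma_\eta$ interpolate the two nodes
affinely on $[a,b]$. The process ends after finitely many steps. Let $K_\eta$
consist of the abscissae of the nodes. Estimate (\ref{in:baire}) applies at
each node, and this gives (\ref{in:polyphi}). On the final constant piece,
(\ref{in:polytheta}) follows from (\ref{in:baire}) and (\ref{inc:cone}).

It remains to consider $t\in[a+\eta,b-\eta]$, for consecutive nodes $(a,x)$
and $(b,y)$. Such a $t$ does not belong to $T$. Put $\alpha=k(t-a)$ and
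$\beta=3k(b-t)$. Distances from $\Phi(t)$ are attained, by reflexivity. So
(\ref{in:baire}), applied at both nodes, yields $u,w\in\Phi(t)$ with
$\|u-x\|\le\alpha$ and $\|w-\gamma_\eta(t)\|\le\beta$. Since
$\|\gamma_\eta(t)-x\|\le2\alpha$, the point
$z=(\alpha w+\beta u)/(\alpha+\beta)\in\Phi(t)$ satisfies
$$
   \|z-x\|\le\frac{\alpha(2\alpha+\beta)+\beta\alpha}{\alpha+\beta}=2\alpha,
   \qquad
   \|z-\gamma_\eta(t)\|\le\frac{4\alpha\beta}{\alpha+\beta}
   \le4\min\{\alpha,\beta\}.
$$
The first inequality and (\ref{inc:cone}) show that $z\in\Theta(t)$. The
second one then gives (\ref{in:polytheta}).

{\it Step 3: passage to the limit.} By reflexivity, the common Lipschitz bound
and a diagonal argument, along some sequence $\eta\to0$ the functions
$\gamma_\eta$ converge weakly at each point to a $2k$-Lipschitz function
$\gamma$. One may also assume that the sets $K_\eta$ converge in the Hausdorff
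metric to a compact set $K\ni t_0$. The distance from a nonempty convex set is
weakly l.s.c. Hence $\gamma(t_0)=x_0$, $\gamma(t)\in\Phi(t)$ for $t\in K$, and
$$
   \dist(\gamma(t),S(t))\le12k\dist(t,K),\quad\forall t\in J\setminus K.
$$
By the definition of $S$ and by continuity, the convex-valued mapping
$t\mapsto\Phi(t)\cap\oball(\gamma(t),13k\dist(t,K))$ has a calm selection near
each point of the open set $(\inte J)\setminus K$. By Lemma \ref{lem:glue} it
has a calm selection $s$ on that set. Put $s=\gamma$ on $K\cap\inte J$. Then
$$
   \|s(t')-s(t)\|\le15k|t'-t|,\quad\forall t\in K\cap\inte J,\quad
   \forall t'\in\inte J.
$$
So $s$ is a calm selection of $\Phi$ on $\inte J$ with $s(t_0)=x_0$. This
contradicts $(t_0,x_0)\in D$.
\end{proof}

A standard differentiability argument shows that reflexivity cannot simply be
omitted.

\begin{example}
Let $Q:\ell_1\longrightarrow L_1[0,1]$ be a bounded linear surjection and let
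$\Phi(t)=Q^{-1}(\mathbf 1_{[0,t]})$ for $t\in(0,1)$. The values are closed
affine subspaces, and $\Phi$ is Lipschitz l.s.c.\ by the open mapping theorem.
A calm selection $s$ would be Lipschitz on some interval, by Remark
\ref{rem:calm}. As $\ell_1$ has the Radon--Nikod\'ym property, $s$ would be
differentiable at some point (see \cite[Chapter 5]{BenLin00}). But
$t\mapsto Qs(t)=\mathbf 1_{[0,t]}$ is nowhere differentiable, because its
difference quotients have norm one and tend to zero in measure.
\end{example}

\section{Multifunctions of two real parameters} \label{sec:two}

The counterexample is assembled from finite-dimensional mappings that are
much easier to follow along a line than over a planar region. The construction
borrows the kinematics of a vehicle towing a chain of trailers (see
\cite{Laum93}). The $j$-th trailer carries plane waves, whose wavelength is
comparable with its length and whose crests are almost parallel to it. These
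waves change little unless the trailer turns. By Pythagoras' theorem, the
squares of the transversal velocities of all trailers add up to at most the
squared speed of the vehicle. A selection over a planar region, in contrast,
is forced to cross the crests at every scale.

\begin{proposition} \label{pro:block}
For every integer $M\ge3$ there exist a finite-dimensional Euclidean space
$H_M$ and a mapping $\Gamma_M:\R^2\longrightarrow2^{H_M}$, whose values are
nonempty compact convex subsets of the unit ball, such that:

(a) $\haus(\Gamma_M(p),\Gamma_M(q))\le|p-q|$ for all $p,q\in\R^2$;

(b) if $Q$ is a square of side at least $64/M^4$, and a closed set
$E\subseteq Q$ fills at least $5/6$ of its area, then every selection of
$\Gamma_M$ on $E$ has Lipschitz constant at least $\sqrt M/96$.
\end{proposition}

\begin{proof}
Put $N=M^4$ and $r_j=2^{j-N}$ for $j=1,\dots,N$. Write
$e(\theta)=(\cos\theta,\sin\theta)$ and
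$e^\perp(\theta)=(-\sin\theta,\cos\theta)$. For $l=1,\dots,M$ let
$$
   \alpha_l=\frac{2\pi l}{M},\qquad k_l=e^\perp(\alpha_l),\qquad
   \chi_l(\theta)=\max\Big\{0,\,
   1-\frac{M}{2\pi}\dist(\theta,\alpha_l+2\pi\mathbb Z)\Big\}.
$$
Then $\sum_l\chi_l=1$, the function $\theta\mapsto(\chi_l(\theta))_l$ is
$(M/\pi)$-Lipschitz for the $\ell_1$ norm, and
\begin{equation} \label{in:crest}
   |\langle k_l,e(\theta)\rangle|=|\sin(\theta-\alpha_l)|\le2\pi/M
   \quad\hbox{whenever }\chi_l(\theta)>0.
\end{equation}
Given $p\in\R^2$ and $\theta=(\theta_1,\dots,\theta_N)\in\R^N$, define
$y_0=p$ and $y_j=y_{j-1}-r_je(\theta_j)$. Let $H_M=\mathbb C^{N\times M}$,
regarded as a real Euclidean space, and let $Z(p,\theta)\in H_M$ have entries
$$
   Z_{jl}(p,\theta)=r_j\,\chi_l(\theta_j)
   \exp\big(\iu\langle k_l,y_{j-1}\rangle/r_j\big).
$$
Set $\Gamma(p)=\conv\{Z(p,\theta):\ \theta\in\R^N\}$. This set is compact,
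since $Z$ is continuous and periodic in each $\theta_j$. One has
$|y_{j-1}-p|\le r_1+\dots+r_{j-1}<r_j$ and $\cos1>1/2$. Therefore every
$z\in\Gamma(p)$ satisfies, for all $j$,
\begin{equation} \label{in:constraints}
   \sum_l|z_{jl}|\le r_j,\qquad
   \operatorname{Re}\sum_lz_{jl}\exp\big(-\iu\langle k_l,p\rangle/r_j\big)
   \ge\frac{r_j}{2}.
\end{equation}
In particular $\|z\|\le\sum_jr_j<2$. Let us show that $\Gamma_M=\Gamma/(8M)$
has the required properties.

(a) Let $y_0(t)=p+tv$, with $|v|=1$. Starting from an arbitrary $\theta(0)$,
solve successively the equations
$$
   r_j\dot\theta_j=\langle\dot y_{j-1},e^\perp(\theta_j)\rangle,
   \quad j=1,\dots,N.
$$
The $j$-th equation gives
$$
   \dot y_j=\dot y_{j-1}-r_j\dot\theta_je^\perp(\theta_j)
   =\langle\dot y_{j-1},e(\theta_j)\rangle e(\theta_j).
$$
Hence $|\dot y_j|\le1$ for all $j$, the right-hand sides are smooth and
bounded, and the solutions exist for all $t$. With $a_j=r_j|\dot\theta_j|$
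one has $a_j^2=|\dot y_{j-1}|^2-|\dot y_j|^2$, so that
\begin{equation} \label{in:pyth}
   \sum_{j=1}^Na_j^2\le1.
\end{equation}
Since $\dot y_{j-1}=\dot y_j+r_j\dot\theta_je^\perp(\theta_j)$, inequality
(\ref{in:crest}) gives $|\langle k_l,\dot y_{j-1}\rangle|\le a_j+2\pi/M$
whenever $\chi_l(\theta_j)>0$. Thus, for almost every $t$, the locally
Lipschitz curve $Z(t)=Z(p+tv,\theta(t))$ satisfies
$$
   \Big(\sum_l|\dot Z_{jl}|^2\Big)^{1/2}\le\sum_l|\dot Z_{jl}|
   \le\frac M\pi a_j+a_j+\frac{2\pi}M\le Ma_j+\frac{2\pi}M.
$$
By (\ref{in:pyth}) and Minkowski's inequality,
$\|\dot Z\|\le M+2\pi\sqrt N/M\le8M$. So each point $Z(p,\theta)$ lies within
$8M|p-q|$ of $\Gamma(q)$. The same holds for convex combinations of such
points, and (a) follows by symmetry.

(b) Let $\sigma$ be an $L$-Lipschitz selection of $\Gamma$ on $E$. By
Kirszbraun's theorem \cite[Chapter 1]{BenLin00} it extends to $\R^2$ with the
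same constant. Compose the extension with the metric projection onto the
convex set $\{z:\ \sum_l|z_{jl}|\le r_j\ \forall j\}$. This does not change it
on $E$ and does not increase $L$. Keep the name $\sigma$ for the result. By
(\ref{in:constraints}) the function
$$
   g_j(p)=\frac1{r_j}\operatorname{Re}\sum_l\sigma_{jl}(p)
   \exp\big(-\iu\langle k_l,p\rangle/r_j\big)
$$
is at least $1/2$ on $E$ and at least $-1$ everywhere. If $b$ is the side of
$Q$, it follows that $\int_Qg_j\ge b^2/4$. On the other hand,
$r_j^{-1}\exp(-\iu\langle k_l,p\rangle/r_j)$ is the derivative in the
direction $k_l$ of a function of modulus one. Integration by parts gives
$$
   \int_Qg_j\le\int_{\partial Q}\sum_l|\sigma_{jl}|
   +\int_Q\sum_l|\partial_{k_l}\sigma_{jl}|
   \le4br_j+\int_Q\sum_l|\partial_{k_l}\sigma_{jl}|.
$$
Almost everywhere one has
$\sum_{j,l}|\partial_{k_l}\sigma_{jl}|^2
\le\|\partial_1\sigma\|^2+\|\partial_2\sigma\|^2\le2L^2$.
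Summing over $j$ and using the Cauchy--Schwarz inequality, one finds
$$
   \frac{Nb^2}4\le8b+b^2\sqrt{2NM}\,L.
$$
As $b\ge64/N$, one has $8b\le Nb^2/8$. Hence
$L\ge\sqrt{N/M}/(8\sqrt2)\ge M^{3/2}/12$, and division by $8M$ gives (b).
\end{proof}

\begin{theorem} \label{thm:two}
Let $\X$ be an infinite-dimensional Banach space and let $m\ge2$. There exists
$\Phi:\R^m\longrightarrow2^\X$, with nonempty compact convex values, such
that:

(a) $\haus(\Phi(p),\Phi(q))\le|p-q|$ for all $p,q\in\R^m$;

(b) if $\Phi$ has a Lipschitz selection on a set $E\subseteq\R^m$, then the
closure of $E$ has Lebesgue measure zero;

(c) for every selection of $\Phi$ on an open set, the points at which it is
calm form a meagre set of measure zero.
\end{theorem}

\begin{proof}
Let $M_n=16^n$ for $n\ge1$. Dvoretzky's theorem \cite[Chapter 12]{BenLin00}
states that every infinite-dimensional Banach space contains $2$-isomorphic
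copies of all finite-dimensional Euclidean spaces. Let us combine it with
Mazur's construction of basic sequences. Put $Y_0=\X$. Given a closed subspace
$Y_{n-1}$ of finite codimension, choose a linear operator
$T_n:H_{M_n}\longrightarrow Y_{n-1}$ with $\|z\|\le\|T_nz\|\le2\|z\|$. On the
sum of the ranges of $T_1,\dots,T_n$, finitely many norm one functionals $x^*$
suffice to have $\max|x^*(x)|\ge\|x\|/2$. Let $Y_n$ be the intersection of
their kernels with $Y_{n-1}$. For a convergent series $x=\sum_iT_iz_i$, every
partial sum then has norm at most $2\|x\|$. Consequently
\begin{equation} \label{in:fdd}
   \|z_n\|\le4\Big\|\sum_iT_iz_i\Big\|,\quad\forall n\ge1.
\end{equation}
Define
$$
   \Phi(p)=\Big\{\sum_{n\ge1}2^{-n-1}T_nz_n:\
   z_n\in\Gamma_{M_n}(p_1,p_2)\hbox{ for all }n\Big\}.
$$
This set is convex. It is compact, being a continuous image of a product of
compact sets. Assertion (a) follows from Proposition \ref{pro:block}(a).

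Let $s$ be an $L$-Lipschitz selection on $E$. Since $\gph\Phi$ is closed, $s$
extends to an $L$-Lipschitz selection on the closure of $E$, so $E$ may be
assumed closed. Suppose that it has positive measure. By Fubini's theorem one
can fix $p_3,\dots,p_m$ and reduce to $m=2$. By the Lebesgue density theorem,
$E$ fills at least $5/6$ of some closed square $Q$. Write
$s=\sum_n2^{-n-1}T_n\sigma_n$, where $\sigma_n$ is a selection of
$\Gamma_{M_n}$ on $E$. By (\ref{in:fdd}), $\sigma_n$ is $2^{n+3}L$-Lipschitz.
For all large $n$ Proposition \ref{pro:block}(b) applies to $E\cap Q$ and
gives $4^n/96\le2^{n+3}L$, which is absurd. This proves (b).

By Remark \ref{rem:calm}, the points where a selection is calm are covered by
countably many sets on which it is Lipschitz. By (b) the closures of these
sets are null, and hence nowhere dense. This proves (c).
\end{proof}

Theorems \ref{thm:fd}, \ref{thm:one} and \ref{thm:two} together give the
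following classification.

\begin{corollary}
Let $\X$ be a Banach space and let $m\ge1$. If $m=1$, suppose that $\X$ is
reflexive. Then every Lipschitz l.s.c.\ mapping from $\R^m$ to the nonempty
closed convex subsets of $\X$ has a calm selection iff $m=1$ or
$\dim\X<\infty$.
\end{corollary}

\section{Applications to variational systems and parametric optimization}
\label{sec:appl}

A variational system has convex values if, for instance, $f(p,\cdot)$ is
affine and $F(p,\cdot)$ has a convex graph, or if $F(p,\cdot)-f(p,\cdot)$ is
maximal monotone. For convex-valued systems with unknown in $\R^n$, Theorem
\ref{thm:test} decides whether a calm solution function exists. Moreover, the
implicit multifunction theorem of \cite{Uder14} becomes an implicit function
theorem.

\begin{corollary} \label{cor:ift}
Let $P$ and $Y$ be metric spaces, let $f:P\times\R^n\longrightarrow Y$, let
$F:P\times\R^n\longrightarrow2^Y$ have closed values, and put
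$\psi(p,x)=\dist(f(p,x),F(p,x))$. Suppose that the solution mapping $G$ of
$(\mathcal{GE}_p)$ has convex values, and that for each
$(\bar p,\bar x)\in\gph G$ there are a neighbourhood $W$ and constants
$c,\epsilon>0$ such that:

(i) for all $(p,x)\in W$, $f(p,\cdot)$ is continuous at $x$ and $F(p,\cdot)$
is upper semicontinuous at $x$;

(ii) $f(\cdot,\bar x)$ is calm at $\bar p$ and $F(\cdot,\bar x)$ is Lipschitz
l.s.c.\ at $(\bar p,f(\bar p,\bar x))$, with respect to the metric of $Y$;

(iii) for all $(p,x)\in W$ with $0<\psi(p,x)\le\epsilon$,
$$
   \limsup_{z\to x}\frac{\psi(p,x)-\psi(p,z)}{\|z-x\|}\ge c.
$$
Then $\dom G$ is open and, for each $(\bar p,\bar x)\in\gph G$, there is a
calm function $s:\dom G\longrightarrow\R^n$ with $s(\bar p)=\bar x$ and
$f(p,s(p))\in F(p,s(p))$ for all $p\in\dom G$. If $P$ is open in $\R^m$, then
$s$ is differentiable almost everywhere and locally Lipschitz on a dense open
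subset of $\dom G$.
\end{corollary}

\begin{proof}
Theorem 2.1 of \cite{Uder14} states that, when the space of unknowns is
complete, (i)--(iii) imply Lipschitz lower semicontinuity of $G$ at
$(\bar p,\bar x)$. In particular $\dom G$ is open. Now apply Theorem
\ref{thm:fd} on $\dom G$, and Remark \ref{rem:calm}.
\end{proof}

Consider next the problems
$$
   \min_{x\in\R^n}\varphi(p,x)\quad\hbox{subject to}\quad h(p,x)\in C,
   \leqno(\mathcal P_p)
$$
with feasible region $R(p)$, optimal value $\val(p)$ and set of minimizers
$\Argmin(p)$.

\begin{corollary}
Suppose that, for every $p\in P$, the set $R(p)$ is convex, $\varphi(p,\cdot)$
is quasiconvex and $\val(p)$ is finite.

(a) A calm selection of $\Argmin$ exists iff $\Argmin^{(n)}(p)\ne\varnothing$
for all $p\in P$. In that case $\val$ is calm, provided that $\varphi$ is
locally Lipschitz.

(b) If $R$ is Lipschitz l.s.c., $\varphi$ is upper semicontinuous and $\val$
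is l.s.c., then for each $\epsilon>0$ there is a calm selection $s$ of $R$
with $\varphi(p,s(p))<\val(p)+\epsilon$ for all $p\in P$.
\end{corollary}

\begin{proof}
(a) The mapping $\Argmin$ has convex values, so Theorem \ref{thm:test}
applies. If $s$ is a calm selection of it, then $\val(p)=\varphi(p,s(p))$.

(b) The set $\{(p,x):\ \varphi(p,x)<\val(p)+\epsilon\}$ is open. Its
intersection with $\gph R$ is therefore the graph of a Lipschitz l.s.c.\
mapping with nonempty convex values, to which Theorem \ref{thm:fd} applies.
\end{proof}

\begin{remark}
In Corollary \ref{cor:ift}, $\R^n$ cannot be replaced by any
infinite-dimensional Banach space, even for $P=\R^2$. Take $\Phi$ from Theorem
\ref{thm:two}, $f(p,x)=x$ and $F(p,x)=\Phi(p)$. Hypotheses (i)--(iii) hold
with $c=1$, and $G=\Phi$. Likewise, $\varphi(p,x)=\dist(x,\Phi(p))$ defines an
unconstrained convex problem with Lipschitz objective and uniformly weak sharp
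minima. Its solution mapping is Lipschitz continuous, yet every choice of
minimizers fails to be calm at almost every parameter.
\end{remark}

\end{document}
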